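# Gaussian Tensor Matching in Sublinear Time at Correlation Exponentially Small in the Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two symmetric Gaussian tensors of order $m$ on $n$ indices have entrywise correlation $\rho$ under a hidden permutation. Hu proposed an algorithm for recovering the permutation when $\rho\to1$, with a guarantee that rests on an unproved tail bound. We give a randomized algorithm that recovers it exactly, with probability tending to 1, at much smaller correlations. We assume random access to the entries. The order is fixed, or grows with $m\le\frac12(\log n)^{1/5}$, so the input has $n^{m-o(1)}$ entries. We prove the following.

- For $m\ge3$ and $\rho\ge 1/m$, time $n^{5/2+o(1)}$ suffices.
- For $m\ge4$ and $\rho\ge C\cdot0.432^m$, with $C$ universal, time $n^{m-1+o(1)}$ suffices. If entries with a repeated index are unavailable, the base becomes $0.621$.
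- For fixed $m\ge2$ and fixed $\rho$, time $O(n^\kappa)$ suffices, where $\kappa=(\frac23+o(1))\big((m-2)!\,\rho^{-2}\log\rho^{-2}\big)^{1/(m-1)}$ as $\rho\to0$.
- Without repeated indices and for fixed $m$, every algorithm needs time $\Omega(n^{m/2})$. Ours takes time $n^{\lceil 2(m+1)/3\rceil+o(1)}$ when $\rho^2\ge\log(7m+7)/m$.

## 1 Problem Formulation and Model

An entry of a super-symmetric tensor of order $m\ge2$ is indexed by a multiset $\omega$ of $m$ elements of $[n]$. Fix an unknown permutation $\pi^*$ of $[n]$. We observe tensors $\mathcal A,\mathcal B$ such that

$$
(\mathcal A_\omega,\mathcal B_{\pi^*(\omega)})\sim N\left(0,\begin{bmatrix}1&\rho\\ \rho&1\end{bmatrix}\right)\quad\text{independently over }\omega,\qquad \rho\in(0,1).
$$

We call this the *full model*. It is the model of Hu, with the permutation written in the inverse direction. In the *off-diagonal model*, only entries with $m$ distinct indices are observed. Statements apply to both models unless one is named.

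The task is to output $\pi^*$. Reading an entry, sampling an index and performing a real arithmetic operation each cost one unit of time.

Hu's main result, Theorem 2.2 there, is stated as a conjecture with a conditional proof. It asserts recovery when $\sqrt{1-\rho^2}\le c(\log n)^{-1/(3(m-1))}$, by an algorithm that reads every entry. That algorithm first generates seeds and then extends them to a full matching. We keep these two stages and replace the first. Remarks 1 and 2 discuss other earlier work.

## 2 Gaussian Tensor Matching

**Notations.**

1. $L(j)$ is the number of entries on $j$ given indices that contain a specified one of them:
$$
L(j)=\binom{j+m-2}{m-1}\ \text{ (full model)},\qquad L(j)=\binom{j-1}{m-1}\ \text{ (off-diagonal model)}.
$$
2. The algorithm has integer parameters $s\ge1$ and $r\ge2$. Put $w=s+r$, $L=L(w)$, $L_0=L(s+1)$, and
$$
\theta(x)=(1-x)^{-L}-(1-x)^{-L_0},\qquad \gamma_2=1/e,\qquad \gamma_r=2r\ \ (r\ge3).
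$$
3. $\ell=(\log n)^{1/5}$, $\nu=\lceil\ell^2\log\ell\rceil$, $K=r+\nu$, $Q=20w\nu$, and $t=\lceil L\log^2n\rceil$.
4. $h_a=\mathrm{He}_a/\sqrt{a!}$ is the normalized Hermite polynomial, and $(n)_K=n(n-1)\cdots(n-K+1)$.
5. Tuples have distinct coordinates, and $\{u\}$ is the set of coordinates of $u$.
6. $\|\cdot\|_p$ is the $L^p$ norm of a random variable.

Our standing assumption is that, for a fixed $\varepsilon\in(0,1]$,

$$
m,w\le\ell\qquad\text{and}\qquad\theta(\rho^2)\ge(1+\varepsilon)\gamma_r. \tag{1}
$$

All asymptotics are as $n\to\infty$, uniformly under (1). Since $L\le4^\ell$, the logarithms of

$$
t,\qquad K^K,\qquad m^K,\qquad (KL+1)^Q,\qquad (Q\log n)^{Q} \tag{2}
$$

are all $O(\ell^4\log\ell)=o(\log n)$. So each of these quantities is $n^{o(1)}$.

### 2.1 Matching via Signatures of Tuples

We give each $s$-tuple of indices a signature of dimension $n^{o(1)}$, computed from one tensor alone. Its coordinates are weighted counts of small hypergraphs.

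**Shapes.** Take a set $R$ of $s$ ordered *roots* and a disjoint set $[K]$ of *free vertices*. An *edge* is a multiset of $m$ vertices, or an $m$-subset in the off-diagonal model. A *shape* is a multiset of edges obtained as follows.

1. Choose a tree on $[K]$ with top vertex 1. It starts with the path $1,2,\dots,r$, and all other vertices are descendants of $r$. For $r=2$ any such tree is allowed. For $r\ge3$ only the path $1,\dots,K$ is allowed. For $z\ge r$, let $P(z)$ be the set of the $r-1$ nearest ancestors of $z$.
2. For each $z\in R\cup[r-1]$, include one edge on $R\cup[r]$ that contains both $z$ and $r$. These $w-1$ edges are the same for all shapes, and we say that $r$ *owns* them. They exist because (1) forces $L>0$.
3. For each $z>r$, consider the $L$ edges on $R\cup P(z)\cup\{z\}$ that contain $z$. Include a finite multiset of them, at least one of which meets $P(z)$. We say that $z$ owns these edges.

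For a shape $H$, let $G_H$ be the graph on $[K]$ that joins free vertices lying in a common edge. By construction,

$$
\text{every vertex lies in an edge, every edge has a free vertex, and }G_H\text{ is connected}. \tag{3}
$$

Isomorphisms of shapes permute $[K]$ and fix each root. Write $\operatorname{aut}(H)$ for the number of automorphisms, and $a_H(e)$ for the multiplicity of an edge $e$.

Let $d_q$ be the number of isomorphism classes of shapes with $q$ edges, counted with multiplicity. Choose $q\in[Q]$ to maximize $(d_q/\log^8n)^{1/q}$. Let $\mathcal H$ contain one shape from each class with $q$ edges, and put $d=|\mathcal H|$.

**Signatures.** Draw $N=\lceil K^K\log^2n\rceil$ independent uniform colorings $c_1,\dots,c_N:[n]\to[K]$. For an injection $\phi:[K]\to[n]$, set

$$
W(\phi)=\frac{K^K}{N}\,\#\{j: c_j(\phi(z))=z\text{ for all }z\in[K]\}.
$$

For an $s$-tuple $u$ and $H\in\mathcal H$, define

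$$
X_H(u)=\frac{1}{\sqrt{\operatorname{aut}(H)\,(n-s)_K}}\sum_{\phi}W(\phi)\,\mathcal A_{H,\phi},\qquad \mathcal A_{H,\phi}=\prod_e h_{a_H(e)}(\mathcal A_{\phi(e)}). \tag{4}
$$

The sum is over injections $\phi:[K]\to[n]\setminus\{u\}$, extended by sending the roots to $u$ in order. The product is over distinct edges. Define $Y_H(v)$ in the same way from $\mathcal B$. The score and its threshold are

$$
Z(u,v)=\sum_{H\in\mathcal H}X_H(u)Y_H(v),\qquad \zeta=\sqrt d\,\log^3n.
$$

For an $(s-1)$-tuple $u$ and $i\notin\{u\}$, let $ui$ be the $s$-tuple obtained by appending $i$.

---

**Algorithm 1** Seed generation by colliding tuples

**Input:** Tensors $\mathcal A,\mathcal B$ and parameters $s,r$.

1. Construct $\mathcal H$ and draw the colorings.
2. Draw two lists $\mathcal U,\mathcal V$, each of $M=\lceil n^{(s-1)/2}\log n\rceil$ independent uniform $(s-1)$-tuples. For $s=1$ these are empty tuples.
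3. Draw independent uniform sets $I,J\subset[n]$ of size $\lceil\sqrt{2(mt+s)n}\rceil$.
4. Compute and store the signatures $X(ui)$ for $u\in\mathcal U$, $i\in I\setminus\{u\}$, and $Y(vk)$ for $v\in\mathcal V$, $k\in J\setminus\{v\}$.
5. For each $(u,v)\in\mathcal U\times\mathcal V$, form
$$\mathcal S(u,v)=\{(i,k)\in(I\setminus\{u\})\times(J\setminus\{v\}):Z(ui,vk)\ge\zeta\}.$$

**Output:** A largest set $\mathcal S$ among the $\mathcal S(u,v)$.

---

**Theorem 2.1** (Guarantee of Algorithm 1). *Assume (1). Algorithm 1 runs in time $n^{\max\{s,\,s/2+r\}+o(1)}$. With probability $1-o(1)$, its output is $\{(i,\pi^*(i)):i\in S\}$, where $|S|\ge mt$ and $S$ is obtained from $I\cap(\pi^*)^{-1}(J)$ by deleting fewer than $s$ elements.*

The proof uses four lemmas, which are stated and proved in Section 2.3.

*Proof of Theorem 2.1.* By Lemma 1, step 1 takes time $n^{o(1)}$ and $d=n^{o(1)}$. Step 4 computes $n^{s/2+o(1)}$ signatures, each in time $n^{r+o(1)}$ by Lemma 2. Step 5 computes $n^{s+o(1)}$ inner products in dimension $d$. This gives the running time.

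For correctness, relabel $\mathcal B$ so that $\pi^*$ is the identity. The samples $\mathcal V$ and $J$ remain uniform, and the weight used for $\mathcal B$ becomes $W(\pi^*\circ\phi)$. By Lemma 2, we may condition on colorings for which all weights on both sides lie in $[1/2,2]$.

Apply Lemma 4 and a union bound over at most $n^{2s}$ pairs of $s$-tuples. With probability $1-o(1)$, every score is within $100\sqrt d\log^2n$ of its mean. By Lemmas 1 and 3, the mean is at least $d\rho^q/4\ge\frac14\sqrt d\log^4n$ for equal tuples. It is at most 1 for tuples with different coordinate sets. Hence, for all $s$-tuples $u',v'$,

$$
u'=v'\ \Longrightarrow\ Z(u',v')\ge\zeta\ \Longrightarrow\ \{u'\}=\{v'\}. \tag{5}
$$

Next consider the samples. The $M^2$ events that a given member of $\mathcal U$ equals a given member of $\mathcal V$ are pairwise independent, and each has probability at least $n^{-(s-1)}$. By Chebyshev's inequality, the lists share a tuple with probability at least $1-\log^{-2}n$. The hypergeometric variable $|I\cap J|$ has mean at least $2(mt+s)$ and variance at most its mean. So $|I\cap J|\ge mt+s$ with probability $1-o(1)$.

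On these events, (5) gives three conclusions.

- If $\{u\}\ne\{v\}$, then $|\mathcal S(u,v)|\le1$. Indeed, an accepted pair $(i,k)$ must satisfy $\{v\}\setminus\{u\}=\{i\}$ and $\{u\}\setminus\{v\}=\{k\}$.
- If $\{u\}=\{v\}$, every accepted pair has the form $(i,i)$ with $i\in I\cap J$.
- If $u=v$, the pair $(i,i)$ is accepted for every $i\in(I\cap J)\setminus\{u\}$.

By the third conclusion, a largest set has at least $|I\cap J|-s+1\ge mt\ge2$ elements. The first two conclusions then give it the asserted form. $\square$

### 2.2 Seeded matching

Suppose the seeds define a bijection $\pi_0:S\to T$ with $|S|\ge mt$. Split the $(m-1)t$ smallest elements of $S$ into $t$ consecutive blocks of size $m-1$, and let $\mathcal N$ be the set of these blocks. For $i\notin S$ and $k\notin T$, put

$$
D_{ik}=\frac1t\sum_{\omega\in\mathcal N}\mathcal A_{i,\omega}\,\mathcal B_{k,\pi_0(\omega)}. \tag{6}
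$$

This is Hu's similarity statistic, restricted to $t$ terms.

---

**Algorithm 2** Gaussian tensor matching

**Input:** Tensors $\mathcal A,\mathcal B$ and parameters $s,r$.

1. Run Algorithm 1. Report failure unless $\mathcal S$ is the graph of a bijection $\pi_0:S\to T$ with $|S|\ge mt$.
2. Set $\hat\pi=\pi_0$ on $S$. For $i\notin S$, set $\hat\pi(i)=\arg\max_{k\notin T}D_{ik}$.

**Output:** $\hat\pi$.

---

The algorithm does not use the value of $\rho$. Our main result is the following.

**Theorem 2.2** (Guarantee of Algorithm 2). *Assume (1). Algorithm 2 outputs $\pi^*$ with probability $1-o(1)$, in time $n^{\max\{s,\,s/2+r\}+o(1)}$.*

*In particular, let $2\le m\le\ell$ and $4\le w\le\ell$, and suppose that*

$$
\rho^2L(w)\ge\log(7w). \tag{7}
$$

*Then the choice $r=\lceil w/3\rceil$, $s=w-r$ recovers $\pi^*$ with probability $1-o(1)$, in time $n^{\lceil2w/3\rceil+o(1)}$.*

**Corollary 2.3** (Dependence on the order). *Let $m\le\ell/2$. With suitable $s,r$, Algorithm 2 recovers $\pi^*$ with probability $1-o(1)$ within each of the following time bounds.*

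*(a) Time $n^{5/2+o(1)}$, in the full model, if $m\ge3$ and $\rho\ge1/m$.*

*(b) Time $n^{m-1+o(1)}$, if $m\ge4$ and either $\rho\ge C\cdot0.432^m$ in the full model or $\rho\ge C\cdot0.621^m$ in the off-diagonal model. Here $C$ is universal.*

*(c) Time $O(n^\kappa)$, if $m\ge2$, $\delta>0$ and $\rho\le\rho_0(m,\delta)$ are fixed, where*

$$
\kappa=\left(\tfrac23+\delta\right)\left((m-2)!\,\rho^{-2}\log\rho^{-2}\right)^{1/(m-1)}.
$$

*(d) Time $n^{\lceil2(m+1)/3\rceil+o(1)}$, in the off-diagonal model, if $\rho^2\ge\log(7m+7)/m$.*

For small orders, it is better to use (1) directly. The following table concerns the full model. In each row, $\theta(\rho^2)>0.39>1/e$.

| $m$ | $(s,r)$ | $(L,L_0)$ | correlation | time |
|---|---|---|---|---|
| 3 | (1, 2) | (6, 3) | $\rho\ge0.29$ | $n^{5/2+o(1)}$ |
| 4 | (3, 2) | (35, 20) | $\rho\ge0.13$ | $n^{7/2+o(1)}$ |
| 5 | (4, 2) | (126, 70) | $\rho\ge0.07$ | $n^{4+o(1)}$ |
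| 6 | (5, 2) | (462, 252) | $\rho\ge0.035$ | $n^{5+o(1)}$ |

**Remark 1** (Comparison with earlier guarantees). Hu's method extends the degree profiles of Ding et al. (2021), and both require $\rho\to1$.

The strongest earlier guarantee we know for the full model follows from Ding and Li (2025), who match Gaussian matrices in polynomial time at every fixed $\rho>0$. For $m\ge3$, their algorithm can be applied to the matrix $(\mathcal A_{i,j,\dots,j}+\mathcal A_{i,\dots,i,j})/\sqrt2$ and its counterpart in $\mathcal B$. It enumerates $n^{K_0}$ seed assignments, with $K_0$ at least a constant times $\rho^{-24}$; see (2.4) and (2.17) in their arXiv version. That bound is sublinear in the tensor size only when $\rho$ exceeds an inverse power of $m$.

Corollary 2.3(b) reaches correlation exponentially small in $m$. Corollary 2.3(c) also lowers the exponent for matrices, to $(\frac23+\delta)\rho^{-2}\log\rho^{-2}$. For sparse Erdős–Rényi graphs with $\rho^2$ above Otter's constant $0.338\ldots$, Cheng et al. (2026) obtain near-quadratic time.

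**Remark 2** (Origin of the ideas). Subgraph-count signatures were used for matching by Barak et al. (2019) and Mao et al. (2023). The closest construction to ours is that of Huang et al. (2026) for random geometric graphs. They count short paths whose vertices are joined to guessed seeds, and their seed number exceeds the inverse fourth power of the edge correlation. Kunisky and Mao (2026) use patterns of bounded treewidth for planted cliques.

Sampling on both sides to force a collision is known in isomorphism testing (Fischer and Matsliah, 2008; Rosenbaum, 2013; Anders and Schweitzer, 2020). Our weights are color coding (Alon et al., 1995) in the balanced form of Alon and Gutner (2010). Lemma 4 follows the Stein-kernel approach to concentration of Nourdin and Viens (2009) and Ledoux et al. (2015).

The new step is to make the signature of a tuple accurate enough to certify a collision. The cost $n^r$ of counting is then paid for only $n^{s/2+o(1)}$ tuples, although $n^{s+o(1)}$ pairs are tested. The signal is governed by all $w=s+r$ indices, and balancing the two costs gives the exponent $2w/3$. This is why sublinear time is possible even off the diagonal, where our shapes need $w\ge m$.

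**Remark 3** (What is not claimed). We do not prove Hu's conjectured tail bound or analyze Hu's seed set. For fixed $m$ and $\rho\to0$, our running time is not polynomial. We do not claim that the factor $2/3$ or the bases in (b) are optimal. Theorem 2.4 below shows that the exponent in (d) is within a factor $4/3+O(1/m)$ of optimal.

*Proof of Theorem 2.2.* The statistics (6) cost $n^{2+o(1)}$ in total, and $s/2+r>2$. So the running time follows from Theorem 2.1.

Take $\pi^*$ to be the identity, and condition on $I$ and $J$. The seed set depends on the tensors, so we control all its possible values at once. By Theorem 2.1, it lies with probability $1-o(1)$ in a list of at most $n^s$ sets determined by $I\cap J$.

Fix a set $S$ in this list, and let $i,k\notin S$. The summands in (6) are independent. Each is a product of two standard normals, with correlation $\rho$ if $i=k$ and correlation 0 otherwise. Such products have uniformly bounded sub-exponential norm, so Bernstein's inequality gives

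$$
\mathbb P\left(\left|D_{ik}-\rho\,\mathbb 1\{i=k\}\right|\ge\rho/2\right)\le2e^{-c\rho^2t}\le2e^{-(c/4)\log^2n}.
$$

The last step uses $\rho^2\ge1/(4L)$ from Lemma 1. A union bound over the at most $n^{s+2}$ triples $(S,i,k)$ shows that $D_{ii}>\rho/2>D_{ik}$ for all $i\ne k$ outside $S$, with probability $1-o(1)$. Thus $\hat\pi=\pi^*$.

For the second assertion, note that $L(j)/j$ is nondecreasing in both models. Hence $L_0/L\le(s+1)/w$. For $x\in[0,1)$ and $y=(1-x)^{-L}$, concavity gives

$$
\theta(x)\ge y-y^{(s+1)/w}\ge\frac{r-1}{w}(y-1). \tag{8}
$$

At $x=\rho^2$, condition (7) gives $y\ge7w$. Therefore $\theta(\rho^2)\ge6(r-1)\ge3r\ge\frac32\gamma_r$, and (1) holds with $\varepsilon=1/2$. Finally, checking the three residues of $w$ modulo 3 shows that $\max\{s,s/2+r\}\le\lceil2w/3\rceil$. $\square$

*Proof of Corollary 2.3.* (a) Take $(s,r)=(1,2)$, so that $L=\binom{m+1}2$ and $L_0=m$. Then

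$$
\theta(\rho^2)\ge e^{\rho^2\binom m2}-1\ge e^{1/3}-1>1.07/e.
$$

(b) Take $w=\lfloor3(m-1)/2\rfloor$, so that $\lceil2w/3\rceil\le m-1$. Stirling's formula gives $L(w)\ge c\,m^{-1/2}b^{m/2}$, with $b=3125/108$ in the full model and $b=27/4$ in the off-diagonal model. Thus (7) holds when $\rho\ge C'm^{1/4}\sqrt{\log m}\;b^{-m/4}$. The two values of $b^{-1/4}$ are strictly below $0.432$ and $0.621$, respectively.

(c) Take $w=\lceil(1+\delta)((m-2)!\rho^{-2}\log\rho^{-2})^{1/(m-1)}\rceil$. As $\rho\to0$, we have $L(w)\sim w^{m-1}/(m-1)!$, and therefore

$$
\rho^2L(w)\sim(1+\delta)^{m-1}\frac{\log\rho^{-2}}{m-1},\qquad\log(7w)\sim\frac{\log\rho^{-2}}{m-1}.
$$

For small $\rho$, condition (7) holds and $\lceil2w/3\rceil<\kappa$.

(d) Take $w=m+1$, for which $L(w)=m$. The hypothesis forces $m\ge4$, so Theorem 2.2 applies. $\square$

**Theorem 2.4** (Lower bound off the diagonal). *In the off-diagonal model, let $\pi^*$ be uniform. A randomized adaptive algorithm that reads at most $\tau$ entries outputs $\pi^*$ with probability at most $1/n!+\tau^2/\big(4\binom nm\big)$. For fixed $m$, recovery with probability $1-o(1)$ therefore takes time $\Omega(n^{m/2})$.*

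*Proof of Theorem 2.4.* Simulate the algorithm by answering each new query with a fresh standard normal, independently of $\pi^*$. The simulated output equals $\pi^*$ with probability at most $1/n!$.

The real and simulated runs can be coupled to agree unless the simulated run queries both $\mathcal A_\omega$ and $\mathcal B_{\pi^*(\omega)}$ for some $\omega$. Its queries are independent of $\pi^*$, and they form at most $\tau^2/4$ pairs with one entry from each tensor. Each pair corresponds under $\pi^*$ with probability $1/\binom nm$. A union bound finishes the proof. $\square$

### 2.3 Lemmas for the signatures

Throughout this section, (1) holds and $n$ is large.

**Lemma 1** (Number of shapes). *The family $\mathcal H$ and the numbers $\operatorname{aut}(H)$ can be computed in time $n^{o(1)}$. Moreover,*

$$
d=n^{o(1)},\qquad\rho^2\ge\frac1{4L},\qquad d\rho^{2q}\ge\log^8n.
$$

*Proof of Lemma 1.* There are at most $K^K(KL+1)^Q$ ways to construct a shape with at most $Q$ edges. Isomorphism can be tested by trying all $K!$ permutations. By (2), this proves the time bound and $d=n^{o(1)}$.

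Condition (1) forces $L>L_0$, so $\theta$ increases continuously from 0 to $\infty$ on $[0,1)$. Choose $x\le\rho^2$ with $\theta(x)=(1+\varepsilon)\gamma_r$, and put $y=(1-x)^{-L}$.

Since $y\ge1+\theta(x)\ge1+1/e$, we have $1-Lx\le1/y<3/4$. Since $\theta(x)\le4r$, inequality (8) gives $y-1\le8w$. Together with Bernoulli's inequality, these give

$$
x\ge\frac1{4L},\qquad\frac{Lx}{1-x}\le y-1\le8w. \tag{9}
$$

**Total weight.** Give a shape with $j$ edges the weight $x^j$. Fix the tree. At a vertex $z>r$, the multisets of the $L$ available edges have total weight $(1-x)^{-L}$. Those avoiding $P(z)$ have total weight $(1-x)^{-L_0}$. So the allowed choices at $z$ have total weight $\theta(x)$.

Given the tree, the owner of an edge is its deepest free vertex, so different choices produce different shapes. When $r=2$, the shape also determines the tree, which equals $G_H$. The total weight of all shapes is therefore

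$$
x^{w-1}\theta(x)^\nu\,n_{\rm tree},
$$

where $n_{\rm tree}=(\nu+1)^{\nu-1}$ for $r=2$ by Cayley's formula, and $n_{\rm tree}=1$ for $r\ge3$.

**Number of edges.** Normalize the weights to a probability distribution. At each $z>r$, the $L$ multiplicities are independent geometric variables with mean $x/(1-x)$, conditioned on a nonzero value among the $L-L_0$ edges that meet $P(z)$.

Order those edges and condition on the first nonzero one. The earlier ones vanish, that one is 1 plus a geometric variable, and all other multiplicities keep their original law. By (9), $z$ owns at most $1+8w\le9w$ edges in expectation.

The expected total number of edges is thus at most $w+9w\nu\le Q/2$. By Markov's inequality, some $q'\le Q$ carries at least a fraction $1/(2Q)$ of the total weight.

**Isomorphism classes.** Let $n_{\rm iso}$ be the largest number of shapes in one class. For $r=2$, we have $n_{\rm iso}\le(\nu+2)!$. The bound $(\nu+1)!\le(\nu+1)^{\nu+3/2}e^{-\nu}$ then gives $n_{\rm tree}/n_{\rm iso}\ge e^\nu/K^4$.

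For $r\ge3$, adjacent vertices of $G_H$ have labels differing by less than $r$, in every shape $H$. Consider a relabeling that carries one shape to another, and expose it along a spanning tree of $G_H$. There are $K$ choices for the first label and at most $2r$ for each later one. Hence $n_{\rm iso}\le K(2r)^{K-1}$.

In both cases, $n_{\rm tree}/n_{\rm iso}\ge\gamma_r^{-\nu}(2r)^{-r}K^{-4}$. Consequently,

$$
d_{q'}x^{q'}\ge\frac{x^{w}(1+\varepsilon)^\nu}{2Q(2r)^rK^4}\ge\exp\left(\ell^2\log\ell\cdot\log(1+\varepsilon)-O(\ell^2)\right)\ge\log^8n,
$$

where we used $x\ge4^{-\ell-1}$. By the choice of $q$,

$$
(d/\log^8n)^{1/q}\ge(d_{q'}/\log^8n)^{1/q'}\ge1/x\ge\rho^{-2}.\qquad\square
$$

**Lemma 2** (Weights and evaluation). *With probability $1-o(1)$, every injection $\phi:[K]\to[n]$ satisfies $W(\phi)\in[1/2,2]$. For any colorings, the signature of one tuple can be computed in time $n^{r+o(1)}$.*

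*Proof of Lemma 2.* The count defining $W(\phi)$ is binomial with mean $N/K^K\ge\log^2n$. By Chernoff's bound, $W(\phi)\notin[1/2,2]$ with probability at most $2e^{-(\log^2n)/8}$. There are at most $n^K$ injections and $K=o(\log n)$, which proves the first claim.

Fix $u$, $H$ and one coloring $c$. We must sum $\mathcal A_{H,\phi}$ over all maps with $\phi(z)\in c^{-1}(z)\setminus\{u\}$ for every $z$. Such maps are automatically injective. Working up the tree of $H$, compute for each $z\ge r$ the table

$$
M_z(\phi|_{P(z)})=\sum_{\phi(z)\in c^{-1}(z)\setminus\{u\}}\ \prod_{e\text{ owned by }z}h_{a_H(e)}(\mathcal A_{\phi(e)})\prod_{z'\text{ child of }z}M_{z'}(\phi|_{P(z')}).
$$

This is well defined because $P(z')\subset P(z)\cup\{z\}$. The required sum is the sum of $M_r$ over the allowed values of $\phi|_{[r-1]}$. Each table costs $n^{r+o(1)}$. Repeating over $dN=n^{o(1)}$ pairs of a shape and a coloring computes (4). $\square$

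In the next two lemmas, $\pi^*$ is the identity. The weights on the two sides are arbitrary fixed numbers in $[1/2,2]$, not necessarily equal. We use $(n-s)_K\ge n^K/4$, which holds for large $n$.

**Lemma 3** (Second moments). *For $s$-tuples $u,v$, the vector $(X(u),Y(v))\in\mathbb R^{2d}$ is centered. Its covariance matrix $\Sigma$ has diagonal entries at most 4 and operator norm at most 8. If $u=v$, then $\mathbb EZ(u,v)\ge d\rho^q/4$. If $\{u\}\ne\{v\}$, then $|\mathbb EZ(u,v)|\le1$.*

*Proof of Lemma 3.* Write $\phi(H)$ for the image multiset of edges. By Hermite orthogonality, $\mathbb E\mathcal A_{H,\phi}=0$ and

$$
\mathbb E[\mathcal A_{H,\phi}\mathcal A_{H',\phi'}]=\mathbb 1\{\phi(H)=\phi'(H')\},\qquad
\mathbb E[\mathcal A_{H,\phi}\mathcal B_{H',\phi'}]=\rho^q\,\mathbb 1\{\phi(H)=\phi'(H')\}.
$$

Suppose $\phi$ and $\phi'$ send the roots to the same tuple. By (3), equality of the images makes $(\phi')^{-1}\phi$ an isomorphism. So $H=H'$, and each of the $(n-s)_K$ maps $\phi$ has exactly $\operatorname{aut}(H)$ partners $\phi'$.

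It follows that $\operatorname{Cov}X(u)$ and $\operatorname{Cov}Y(v)$ are diagonal with entries at most 4. Since $\Sigma$ is positive semidefinite with these diagonal blocks, $\|\Sigma\|_{\rm op}\le8$. The same count gives $\mathbb E[X_H(u)Y_H(u)]\ge\rho^q/4$.

Now suppose that $j\in\{v\}\setminus\{u\}$. Every root lies in an edge, so $\phi(H)=\phi'(H)$ forces $j\in\phi([K])$. There are at most $Kn^{K-1}$ such maps $\phi$, and each has at most $K!$ partners. Hence

$$
|\mathbb EZ(u,v)|\le\frac{4dK\cdot K!\,n^{K-1}}{(n-s)_K}=n^{-1+o(1)}.\qquad\square
$$

**Lemma 4** (Tail bound for the score). *For all $s$-tuples $u,v$,*

$$
\mathbb P\left(|Z(u,v)-\mathbb EZ(u,v)|>100\sqrt d\log^2n\right)\le e^{-2\log^2n}.
$$

*Proof of Lemma 4.* Write $\mathcal A_\omega=\langle\alpha_\omega,\xi\rangle$ and $\mathcal B_\omega=\langle\beta_\omega,\xi\rangle$, where $\xi$ is a standard Gaussian vector. Each of the systems $\{\alpha_\omega\}$ and $\{\beta_\omega\}$ is orthonormal.

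Let $\mathcal I_q(f)$ be the multiple Wiener integral of a symmetric $q$-tensor $f$. For polynomials in $\xi$, set $\Gamma(F,\Psi)=q^{-1}\langle\nabla F,\nabla\Psi\rangle$. We use four standard facts (Janson, 1997; Nourdin and Peccati, 2012).

- **(G1)** $\mathbb E\,\mathcal I_q(f)^2=q!\|f\|_{\rm F}^2$. If $\sum_\omega a_\omega=q$, then $\prod_\omega\mathrm{He}_{a_\omega}(\mathcal A_\omega)=\mathcal I_q\big(\operatorname{Sym}\bigotimes_\omega\alpha_\omega^{\otimes a_\omega}\big)$, and likewise for $\mathcal B$.
- **(G2)** If $F=\mathcal I_q(f)$, then $\mathbb E[F\Psi]=\mathbb E\,\Gamma(F,\Psi)$ for every polynomial $\Psi$.
- **(G3)** If $F=\mathcal I_q(f)$ and $F'=\mathcal I_q(f')$, and $\otimes_j$ contracts $j$ indices, then
$$
\Gamma(F,F')-\mathbb E[FF']=q\sum_{j=1}^{q-1}(j-1)!\binom{q-1}{j-1}^2\mathcal I_{2q-2j}\big(\operatorname{Sym}(f\otimes_jf')\big).
$$
- **(G4)** A polynomial $\Psi$ of degree at most $2q$ satisfies $\|\Psi\|_p\le p^q\|\Psi\|_2$ for $p\ge2$.

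**Flattenings of the kernels.** List the edges of $H$ as $e_1,\dots,e_q$, with repetitions. By (G1), $X_H(u)=\mathcal I_q(f)$ with $f=\operatorname{Sym}f_0$, where

$$
f_0=\sum_\phi\lambda_\phi\,\alpha_{\phi(e_1)}\otimes\cdots\otimes\alpha_{\phi(e_q)},\qquad0\le\lambda_\phi\le4n^{-K/2}.
$$

Split $[q]$ into nonempty sets $E_1$ and $E_2$, and flatten $f_0$ into a matrix accordingly. In the basis built from the $\alpha_\omega$, this matrix is nonnegative.

Let $V_1$ and $V_2$ be the sets of free vertices covered by the two groups of edges. By (3), both are nonempty and their union is $[K]$. They intersect because $G_H$ is connected, so $|V_1|+|V_2|\ge K+1$.

Fixing a row leaves at most $m$ values for each $\phi(z)$ with $z\in V_1$. Each row sum is therefore at most $4m^Kn^{K/2-|V_1|}$. Similarly, each column sum is at most $4m^Kn^{K/2-|V_2|}$. The operator norm is at most the geometric mean of these two bounds, and hence at most

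$$
4m^Kn^{-1/2}. \tag{10}
$$

Every nontrivial flattening of $f$ is an average of such matrices, up to permutations of rows and columns. So it also obeys (10). The same argument applies to $Y_H(v)$.

**The matrix $\Gamma$ is almost constant.** Let $F=(X(u),Y(v))$, with coordinates $F_a=\mathcal I_q(f_a)$, and put $\Gamma_{ab}=\Gamma(F_a,F_b)$. Lemma 3 and (G1) give $\|f_b\|_{\rm F}\le2$. A contraction is a product of two flattenings, so (10) gives

$$
\|f_a\otimes_jf_b\|_{\rm F}\le8m^Kn^{-1/2}\qquad(1\le j<q).
$$

By (G1), (G3) and (2),

$$
\|\Gamma_{ab}-\Sigma_{ab}\|_2\le q^2\,q!\,4^q\sqrt{(2q)!}\cdot8m^Kn^{-1/2}=n^{-1/2+o(1)}.
$$

Set $p=2\lceil\log^2n\rceil$ and $\Delta=\sum_{a,b}|\Gamma_{ab}-\Sigma_{ab}|$. By (G4) and (2),

$$
\|\Delta\|_p\le4d^2p^qn^{-1/2+o(1)}\le1. \tag{11}
$$

Lemma 3 also gives the pointwise bounds $\Gamma_{aa}\le4+\Delta$ and $\|\Gamma\|_{\rm op}\le8+\Delta$.

**Moments of the signatures.** By (G2), Hölder's inequality and (11),

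$$
\mathbb EF_a^{2p}=(2p-1)\,\mathbb E[\Gamma_{aa}F_a^{2p-2}]\le10p\,\|F_a\|_{2p}^{2p-2}.
$$

Thus $\|F_a\|_{2p}^2\le10p$. Summing over the $2d$ coordinates gives $\big\||F|^2\big\|_p\le20pd$.

**Moments of the score.** Put $\bar Z=Z-\mathbb EZ$. Apply (G2) to each $X_H$ with $\Psi=Y_H\bar Z^{p-1}$, and sum over $H$. This yields

$$
\mathbb E\bar Z^p=\mathbb E\Big[\Big(\sum_H\Gamma(X_H,Y_H)-\mathbb EZ\Big)\bar Z^{p-1}\Big]+(p-1)\,\mathbb E\Big[\bar Z^{p-2}\sum_HY_H\,\Gamma(X_H,Z)\Big].
$$

The expression in the first parentheses has absolute value at most $\Delta$. By the product rule, the last sum equals $(Y,0)^{\top}\Gamma\,(Y,X)$, so its absolute value is at most $(8+\Delta)|F|^2$.

Write $\eta=\|\bar Z\|_p$. Hölder's inequality and (11) give

$$
\eta^2\le\|\Delta\|_p\,\eta+p\,\|8+\Delta\|_p\,\big\||F|^2\big\|_p\le\eta+180p^2d.
$$

Hence $\eta\le15p\sqrt d$. Markov's inequality now gives $\mathbb P(|\bar Z|>41p\sqrt d)\le e^{-p}$, which implies the lemma. $\square$

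## References

Alon, N. and Gutner, S. (2010). Balanced families of perfect hash functions and their applications. *ACM Transactions on Algorithms*, 6(3).

Alon, N., Yuster, R., and Zwick, U. (1995). Color-coding. *Journal of the ACM*, 42(4):844–856.

Anders, M. and Schweitzer, P. (2020). Search problems in trees with symmetries: near optimal traversal strategies for individualization-refinement algorithms. arXiv:2011.01726.

Barak, B., Chou, C.-N., Lei, Z., Schramm, T., and Sheng, Y. (2019). (Nearly) efficient algorithms for the graph matching problem on correlated random graphs. In *Advances in Neural Information Processing Systems 32*.

Cheng, J., Wang, Z., and Ying, L. (2026). Near-quadratic error-free graph matching above Otter's threshold via approximate local tree correlation testing. arXiv:2611.02281.

Ding, J. and Li, Z. (2025). A polynomial time iterative algorithm for matching Gaussian matrices with non-vanishing correlation. *Foundations of Computational Mathematics*. arXiv:2212.13677.

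Ding, J., Ma, Z., Wu, Y., and Xu, J. (2021). Efficient random graph matching via degree profiles. *Probability Theory and Related Fields*, 179(1):29–115.

Fischer, E. and Matsliah, A. (2008). Testing graph isomorphism. *SIAM Journal on Computing*, 38(1):207–225.

Hu, J. *Proofs*. Manuscript.

Huang, D., Jiao, A., Li, S., and Li, Z. (2026). Graph matching in random geometric graphs I: Efficient algorithms. arXiv:2610.16675.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Kunisky, D. and Mao, S. (2026). Improved polynomial-time algorithms for detecting and recovering planted $\Theta(\sqrt n)$-cliques. arXiv:2609.24780.

Ledoux, M., Nourdin, I., and Peccati, G. (2015). Stein's method, logarithmic Sobolev and transport inequalities. *Geometric and Functional Analysis*, 25:256–306.

Mao, C., Wu, Y., Xu, J., and Yu, S. H. (2023). Random graph matching at Otter's threshold via counting chandeliers. In *Proceedings of the 55th ACM Symposium on Theory of Computing*.

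Nourdin, I. and Peccati, G. (2012). *Normal Approximations with Malliavin Calculus: From Stein's Method to Universality*. Cambridge University Press.

Nourdin, I. and Viens, F. G. (2009). Density formula and concentration inequalities with Malliavin calculus. *Electronic Journal of Probability*, 14:2287–2309.

Rosenbaum, D. J. (2013). Bidirectional collision detection and faster deterministic isomorphism testing. arXiv:1304.3935.
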